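# ASYMPTOTIC EQUAL WEIGHTS LEVEL PROBABILITIES FOR ISOTONIC REGRESSION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The equal weights isotonic regression of an $a\times b$ table of independent standard normal variables has a random number of level sets. As $a\ge b\to\infty$, the mean of this number is shown to be asymptotic to $(\kappa^2/35)(\log b)^{5/2}(7\log a-3\log b)$, where $\kappa$ is a positive constant which is defined by a limit but not evaluated. The number is asymptotically normal, and its variance is asymptotic to twice its mean. Logarithmic asymptotics are obtained for its generating function and for the probability of a constant fit. It follows that the likelihood ratio test of homogeneity, with known variance, does not attain the best rate of detection.

AMS Classification Numbers: Primary 62F30; Secondary 60F05, 60G15.

Key Words and Phrases: Isotonic regression, level probabilities, lower sets, chi-bar-squared distribution, statistical dimension.

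**1. INTRODUCTION.** Inference under order restrictions rests on the level probabilities, which give the distribution of the number $V$ of level sets of an isotonic regression when the observations are normal with a common mean. They determine the null distribution of the likelihood ratio test (Barlow, Bartholomew, Bremner and Brunk (1972), Chapter 3), and $EV$ is the number of degrees of freedom used by the fit (Meyer and Woodroofe (2000)). For a simple order on $n$ points with equal weights they are known completely. The generating function is $t(t+1)\cdots(t+n-1)/n!$, so that $V$ is roughly Poisson with mean $\log n$.

Dykstra and Robertson (1981) made the regression on two independent variables easy to compute. They recommended its level sets as a way of finding equivalent scores in a two-way table, and they tried their algorithm on a table of random numbers. To interpret the level sets one must know how many such a table would produce.

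For an $n\times n$ table, the published bounds known to us do not determine even the order of $EV$, which is also called the statistical dimension of the cone of isotonic tables. Chatterjee, Guntuboyina and Sen (2018) obtained an upper bound of order $(\log n)^8$, and Han, Wang, Chatterjee and Samworth (2019) a lower bound of order $(\log n)^2$. General normal approximations were given by Dykstra (1991) and by Goldstein, Nourdin and Peccati (2017), but they leave the mean and variance to be found. McCoy and Tropp (2014) proved that $\operatorname{Var}V\le 2EV$ for every convex cone, and that circular cones come arbitrarily close to equality.

In this paper we find the limiting form of the equal weights level probabilities for tables of every shape, provided both dimensions tend to infinity. Table 1 compares square tables with the simple order. In the plane, $V$ resembles twice a Poisson variable, and the bound of McCoy and Tropp is attained in the limit. The reason is that the isotonic regression of pure noise is, to first order, a nonrandom table.

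TABLE 1

Limiting behavior for independent standard normal entries and equal weights

| | Simple order, $n$ points | $n\times n$ table |
|---|---|---|
| $EV$ is asymptotic to | $\log n$ | $(4\kappa^2/35)(\log n)^{7/2}$ |
| $\lim\ (\operatorname{Var}V)/EV$ | $1$ | $2$ |
| $\lim\ (\log Et^V)/EV,\ t>0$ | $t-1$ | $(t^2-1)/2$ |
| $\lim\ (\log P(V=1))/EV$ | $-1$ | $-1/2$ |

The constant $\kappa$ comes from the largest sum of the entries over a lower set. The order of this sum, $n(\log n)^{3/4}$, is familiar from the up-right matching problem (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)). We need, and prove, convergence of the ratio. The closest result we know is that of Otto, Palmieri and Wagner (2025), who obtained a limiting constant for a linearized model. The idea of collecting noise by repeatedly refining a polygon is Shor's. Geometric partitions like those used below appear in Birgé (1987) and in Chatterjee et al.

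Section 2 lists the standard facts which are needed. Section 3 establishes the existence of $\kappa$, Section 4 contains the main theorem, and Section 5 treats testing and unequal weights.

**2. SOME PRELIMINARIES.** Let $\Omega=\{(i,j);\ 1\le i\le a,\ 1\le j\le b\}$, where $i$ indexes columns, $j$ indexes rows and $a\ge b\ge3$. Put $A=\log a$ and $B=\log b$. Limits concerning $\Omega$ are taken as $b\to\infty$, uniformly in $a\ge b$. The letter $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line.

A table is a real function on $\Omega$. We use the unweighted inner product and norm, and write $f_+$ and $f_-$ for positive and negative parts. The sum of $f$ over $S$ is $f(S)$, and $|S|$ is the number of cells or the area of $S$.

It is convenient to reverse both orders, which does not affect the level probabilities. Thus $K$ is the cone of tables which are *nonincreasing* in each variable, and a lower set is a set whose indicator is in $K$. The projection $Z^*$ of a table $Z$ onto $K$ is the member of $K$ satisfying

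$$(2.1)\qquad (Z-Z^*,Z^*)=0,\qquad (Z-Z^*,f)\le0\quad\text{for all } f\in K.$$

Put $\rho(Z)=\|Z^*\|$ and $F(Z)=\|Z^*\|^2$. Then

$$(2.2)\qquad \rho(Z)=\max_{f\in K,\ \|f\|\le1}(Z,f),\qquad F(Z)=\max_{f\in K}\{2(Z,f)-\|f\|^2\}.$$

Hence $\rho$ is subadditive and $\rho(Z)\le\|Z\|$. The gradient of $F$ is $2Z^*$, and the map $Z\mapsto Z^*$ does not increase distances.

On each of its level sets $Z^*$ equals the average of $Z$. This and (2.1) show that the maximum of $Z(L)-\lambda|L|$ over lower sets $L$ is $\sum(Z^*_{ij}-\lambda)_+$. Therefore

$$(2.3)\qquad \|Z^*_+\|^2=2\int_0^\infty\max_L\{Z(L)-\lambda|L|\}\,d\lambda .$$

From now on the entries of $Z$ are independent and standard normal, with average $\bar Z$. Let $V$ be the number of distinct values of $Z^*$, and let $\delta=EV$. By Theorem 3.1 of Barlow et al., $\|Z^*-\bar Z\|^2$ is distributed as the mixture of $\chi^2_{v-1}$ laws with weights $P(V=v)$. Adding the independent term $ab\bar Z^2$ shows that $F$ has the corresponding mixture of $\chi^2_v$ laws. Consequently

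$$(2.4)\qquad EF=\delta,\qquad \operatorname{Var}F=2\delta+\operatorname{Var}V,\qquad Ee^{\theta F}=Et^V\quad\text{if } t>0,\ \theta=\tfrac12(1-t^{-2}).$$

A function $g$ of a standard normal vector satisfies the Poincaré inequality $\operatorname{Var}g\le E\|\nabla g\|^2$. If $g$ has Lipschitz constant $\sigma$, then $E\exp\{s(g-Eg)\}\le\exp(s^2\sigma^2/2)$ for all real $s$ (Boucheron, Lugosi and Massart (2013), Chapters 3 and 5). In particular, suppose each of $Y_1,\dots,Y_n$ is a maximum of finitely many centered jointly normal variables with variances at most $\sigma^2$. Then, for either choice of sign,

$$(2.5)\qquad E\max_i\pm(Y_i-EY_i)\le\sigma\sqrt{2\log n},\qquad E\max_i(Y_i-EY_i)^2\le C\sigma^2\log 2n.$$

We also use two correlation inequalities. By Harris (1960), the average over $\Omega$ of the product of two members of $K$ is at least the product of their averages. By Royen (2014), the standard normal measure of the intersection of two closed symmetric convex sets is at least the product of their measures.

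**3. THE LARGEST SUM OVER A LOWER SET.** Let $\varphi(p,q)=E\max_LZ(L)$, the maximum being over the lower sets of a $p\times q$ table. For a rectangle $S$ of these dimensions we also write $\varphi(S)$.

**Theorem 3.1.** *There is a constant $\kappa$, $0<\kappa<\infty$, such that*

$$\varphi(p,q)\sim\kappa\sqrt{pq}\,(\log q)^{3/4}\quad\text{as } q\to\infty,\ \text{uniformly in } p\ge q.$$

**Proof.** Let $W$ be white noise on the plane. Identify the cell $(i,j)$ with $(i-1,i]\times(j-1,j]$, and take $Z_{ij}$ to be its $W$-measure. A *path* in a rectangle is a polygonal line which joins the top left and bottom right vertices and never moves left or up. Write $W(\gamma)$ for the $W$-measure of the part of the rectangle below the path $\gamma$, less that of the part below the diagonal.

Let $\Psi(x)$ be the supremum of $E\max_{\gamma\in\Gamma}W(\gamma)$ over families $\Gamma$ of at most $e^x$ paths in the unit square. It is finite by (2.5), and it is nondecreasing. For a rectangle $S$ the corresponding supremum is $|S|^{1/2}\Psi(x)$. We first show that

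$$(3.1)\qquad \Psi(q)-2\le\varphi(p,q)/\sqrt{pq}\le\Psi(2q)+3\qquad(p\ge q).$$

Given at most $e^q$ paths in a rectangle of $p$ columns and $q$ rows, replace the region below each by the lower set of cells which it contains. The area lost is at most $p+q\le2p$. By (2.5) the expected maximum falls by at most $2\sqrt{pq}$, which is the first inequality.

For the second, round each row length of a lower set $L$ down to a multiple of $p/q$. This produces one of at most $e^{2q}$ regions $L_0$, each lying under a path. Let $Y(L_0)$ be the maximum of $Z(L)-W(L_0)$ over those $L$ which round to $L_0$. The variances involved are at most $p$. Also $Y(L_0)$ is bounded by the sum of the maxima of $q$ Brownian motions run for time $p/q$, so $EY(L_0)\le\sqrt{pq}$. By (2.5), $E\max Y(L_0)\le3\sqrt{pq}$, and (3.1) follows.

*A linearized problem.* For a continuous piecewise linear $h$ on $[0,1]$ which vanishes at both ends, let $X(h)$ be the signed $W$-measure of the region between its graph and the axis. Then $E(X(h)-X(g))^2=\|h-g\|_1$. For $\tau>0$ the processes $X(\tau h)$ and $\sqrt\tau X(h)$ have the same law. Let $H$ consist of those $h$ with $\int h'^2\le1$. Let $\Lambda(x)$ be the supremum of $E\max X(h)$ over families of at most $e^x$ members of $H$, and put

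$$\alpha=\limsup_{x\to\infty}\Lambda(x)/(\log x)^{3/4}.$$

That $\alpha$ is finite is in substance the theorem of Leighton and Shor. We recall the argument from Talagrand (2014), Sections 2.2 and 4.1. The sine coefficients of members of $H$ lie in the ellipsoid $\sum i^2x_i^2\le1$. The Ellipsoid Theorem therefore gives successively finer partitions of $H$, the zeroth trivial and the $n$th having at most $2^{2^n}$ parts, such that

$$\sum_n(2^nD_n(h))^2\le C\quad\text{for all } h\in H.$$

Here $D_n(h)$ is the $L^2$ diameter of the part containing $h$. The generic chaining bound states that the expected maximum of a centered normal process is at most $C\sup_h\sum_n2^{n/2}d_n(h)$, for any such sequence of partitions, where $d_n(h)$ is the diameter in the standard deviation metric. In our case $d_n\le D_n^{1/2}$. For a family of at most $e^x$ functions we may pass to singletons after $O(\log x)$ steps. Hölder's inequality now gives $\Lambda(x)\le C(\log x)^{3/4}$ for $x\ge2$.

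Every path in the unit square has the form

$$s\mapsto(s+h(s),\ 1-s+h(s)),\qquad 0\le s\le1,$$

for a unique piecewise linear $h$ with $|h'|\le1$ and $h(0)=h(1)=0$. By stretching the axes we describe the paths in any rectangle $S$ in the same way. Define $\ell(\gamma)$ to be the sum of $\sqrt{uv}$ over the edges of $\gamma$, where $u$ and $v$ are the horizontal and vertical extents of the edge. The map $(s,r)\mapsto(s+r,1-s+r)$ has Jacobian 2. Hence, with the first equality holding in law for the whole process,

$$(3.2)\qquad W(\gamma)=\sqrt{2|S|}\,X(h),\qquad \ell(\gamma)=|S|^{1/2}\int_0^1\sqrt{1-h'^2}\le|S|^{1/2}\Big(1-\tfrac12\int_0^1h'^2\Big).$$

We shall prove the theorem with $\kappa=2^{1/4}\alpha$.

*The upper bound.* Fix a positive integer $J$ and let $N=\lceil(2n)^{1/J}\rceil$. A lower set of an $n\times n$ table lies under a lattice path $\gamma$ of $2n$ unit steps. Let $\gamma_j$ be the polygon through the endpoints and every $N^{J-j}$th vertex of $\gamma$. Then $\gamma_0$ is the diagonal and $\gamma_J=\gamma$.

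To pass from $\gamma_j$ to $\gamma_{j+1}$, one replaces each edge, which is the diagonal of a lattice rectangle $S$, by a path $\pi$ in $S$ with at most $N$ edges and with lattice vertices. Degenerate rectangles contribute nothing and may be ignored. For each $S$ there are at most $e^x$ such paths, where $x=2N\log(n+1)$. Note that $\log x\sim(\log n)/J$.

For $\tau^2\in\{1/n,2/n,\dots,1\}$, consider those $\pi$ in $S$ with $\int h'^2\le\tau^2$. By (3.2), the expected maximum of $W(\pi)$ over them is at most $\sqrt{2|S|\tau}\,\Lambda(x)$. Divide these maxima by $|S|^{1/2}$ and apply (2.5) to the at most $n(n+1)^4$ pairs $(S,\tau)$. For a given $\pi$, the least admissible $\tau$ satisfies $\tau^2\le2(1-\ell(\pi)|S|^{-1/2})+1/n$. Thus there is a single random variable $\zeta\ge0$, with $E\zeta=O(\sqrt{\log n})$, such that for all $S$ and $\pi$,

$$W(\pi)\le2^{3/4}\Lambda(x)\,|S|^{3/8}\big(|S|^{1/2}-\ell(\pi)\big)^{1/4}+|S|^{1/2}\zeta .$$

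Put $\ell_j=\ell(\gamma_j)/n$, so that $1=\ell_0\ge\ell_1\ge\cdots\ge\ell_J=0$. Summing over the edges of $\gamma_j$ and using Hölder's inequality,

$$W(\gamma_{j+1})-W(\gamma_j)\le2^{3/4}n\Lambda(x)\,\ell_j^{3/4}(\ell_j-\ell_{j+1})^{1/4}+n\zeta .$$

Now $\ell_j^{3/4}\le\ell_{j+1}^{3/4}+(\ell_j-\ell_{j+1})^{3/4}$ and $\sum\ell_{j+1}^3(\ell_j-\ell_{j+1})\le\int_0^1u^3du=1/4$. A second use of Hölder's inequality gives

$$\sum_{j<J}\ell_j^{3/4}(\ell_j-\ell_{j+1})^{1/4}\le2^{-1/2}J^{3/4}+1.$$

Hence $\varphi(n,n)/n\le\Lambda(x)(2^{1/4}J^{3/4}+2^{3/4})+JE\zeta$. Letting $n\to\infty$ and then $J\to\infty$, and using (3.1), we obtain

$$(3.3)\qquad \limsup_{x\to\infty}\Psi(x)/(\log x)^{3/4}\le2^{1/4}\alpha .$$

*The lower bound.* Now fix $N\ge2$. Let $H_0$ be a family of at most $e^N$ members of $H$, each linear between consecutive multiples of $1/N$ and each satisfying $\|h\|_1\le\beta$. Put $m=E\max_{H_0}X(h)$, which is nonnegative. We claim that

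$$(3.4)\qquad \liminf_{x\to\infty}\Psi(x)/(\log x)^{3/4}\ge2^{1/4}(m-3\sqrt\beta)/(\log N)^{3/4}.$$

Fix $0<\epsilon<1$, let $J$ be large, and put $\tau_j^2=1/(2(J-j))$ for $0\le j<(1-\epsilon)J$. Since $h'^2\le N$ on $H_0$, we have $\tau_j|h'|<1$. Let $\Gamma_0$ consist of the diagonal of the unit square. Form $\Gamma_{j+1}$ from $\Gamma_j$ by replacing each edge, in all possible ways, by the path in its rectangle described by $\tau_jh$ for some $h\in H_0$.

A member $\gamma$ of $\Gamma_j$ has $N^j$ edges. By (3.2) each of their rectangles has area at most $N^{-2j}$. Also $\log|\Gamma_j|\le N+\cdots+N^j\le2N^j$. Since $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$, we have, uniformly in $j$ and $\gamma$ as $J\to\infty$,

$$\ell(\gamma)\ge\prod_{i<j}\big(1-\tfrac12\tau_i^2-\tfrac12N\tau_i^4\big)=(1+o(1))(1-j/J)^{1/4}.$$

For a fixed $\gamma\in\Gamma_j$, let $Y(\gamma)$ be the largest increase in $W$ obtainable by such a replacement. By (3.2), $EY(\gamma)=\sqrt{2\tau_j}\,m\,\ell(\gamma)$, and the variances involved are at most $2\tau_j\beta N^{-j}$. Thus (2.5) gives

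$$E\max_{\gamma\in\Gamma_j}\{EY(\gamma)-Y(\gamma)\}\le2\sqrt{2\tau_j\beta}.$$

Start from the diagonal and make the best replacement at every stage. The last bound applies however the current path depends on $W$. The expected increase at stage $j$ is therefore at least

$$2^{1/4}(J-j)^{-1/4}\big\{(1+o(1))\,m\,(1-j/J)^{1/4}-2\sqrt\beta\big\}.$$

Since $\sum_j(J-j)^{-1/4}\le\frac43J^{3/4}$, these increases add up to at least $2^{1/4}J^{3/4}\{(1-\epsilon)m-3\sqrt\beta-o(1)\}$. The final path belongs to a fixed family of at most $\exp(2N^J)$ paths, so this is a lower bound for $\Psi(2N^J)$. The monotonicity of $\Psi$ now gives (3.4).

To apply (3.4), take at most $e^N$ members of $H$ whose expected maximum is at least $\Lambda(N)-1$. Interpolate each linearly at the multiples of $1/N$. This keeps it in $H$ and moves it by at most $1/N$ in $L^1$. By (2.5) we may take $m\ge\Lambda(N)-3$ and $\beta=1$. Letting $N\to\infty$ along a suitable sequence, we see that the lower limit in (3.4) is at least $2^{1/4}\alpha$. With (3.3), this proves that $\Psi(x)/(\log x)^{3/4}\to\kappa$.

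Finally, let $N=2r$. Let $H_0$ consist of the $2^r$ functions which, on each interval $[(i-1)/r,i/r]$, either vanish or form a positive tent with slopes $\pm1$. Then $m=(8\pi)^{-1/2}$ and $\beta=1/(4r)$. For large $r$, (3.4) shows that $\kappa>0$. The theorem follows from (3.1). ∎

We record one consequence of the proof. The numbers $\kappa_s=\Psi(2s)+3$ are nondecreasing, and

$$(3.5)\qquad \kappa_s\sim\kappa(\log s)^{3/4},\qquad \varphi(p,q)\le\kappa_s\sqrt{pq}\quad\text{whenever }\min(p,q)\le s.$$

**4. THE LEVEL PROBABILITIES.** Write $\check f_{ij}=f_{a+1-i,\,b+1-j}$ for a table turned through a half circle. Define

$$\mu_{ij}=\frac{\kappa\,(\log\min(i,j))^{3/4}}{2\sqrt{ij}},\qquad M=\mu-\check\mu,\qquad \Delta=\frac{\kappa^2}{35}B^{5/2}(7A-3B).$$

The quantity $\Delta$ is of exact order $AB^{5/2}$. Comparison of the sum with an integral gives

$$(4.1)\qquad \|\mu\|^2\sim\frac{\kappa^2}4\int_0^A\!\!\int_0^B\min(u,v)^{3/2}\,dv\,du=\frac\Delta2 .$$

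Our main result is the following.

**Theorem 4.1.** *Let $Z$ be an $a\times b$ table of independent standard normal variables, let $Z^*$ be its equal weights projection onto $K$, and let $V$ be the number of level sets of $Z^*$. As $b\to\infty$, uniformly in $a\ge b$:*

*(i) $E\|Z^*-M\|^2=o(\Delta)$ and $\|M\|^2\sim\Delta$;*

*(ii) $EV\sim\Delta$ and $\operatorname{Var}V\sim2\Delta$;*

*(iii) $(V-EV)/\sqrt{2\Delta}$ converges in law to the standard normal;*

*(iv) $\Delta^{-1}\log Et^V\to(t^2-1)/2$ for each fixed $t>0$;*

*(v) $\Delta^{-1}\log P(V=1)\to-1/2$.*

The proof uses two lemmas. The first says that $\mu$ nearly dominates $Z$ on all lower sets at once. Put $e_{ij}=(ij)^{-1/2}$.

**Lemma 4.2.** *Let $k$ be a power of 2. There is a table $R=R(Z)\ge0$, with $E\|R\|^2\le C_kAB^2$, such that*

$$Z(L)\le(1+1/k)\mu(L)+R(L)\quad\text{for every lower set } L.$$

*Moreover, $R\le C_k\sqrt B\,e$ whenever $Z$ lies in a certain closed symmetric convex set $\mathcal A$ of probability at least $\exp(-C_kAB)$.*

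**Proof.** Divide each interval of integers $[2^r,2^{r+1})$ into $\min(k,2^r)$ equal intervals. Call a nonempty intersection of $\Omega$ with a product of two such intervals a *block*. There are at most $C_kAB$ blocks.

Consider a block $Q$ with $s$ rows and $s_1\ge s$ columns. The other case is treated symmetrically. Let $d=\lceil s_1/s\rceil$, and mark the two vertical sides of $Q$ and every $d$th vertical grid line from the left. Call a rectangle of cells in $Q$ *aligned* if its vertical sides are marked. There are at most $(s+1)^4$ of these.

Let $\xi_Q$ be the least nonnegative number such that

$$|Z(S)|\le\xi_Q|Q|^{1/2},\qquad |Z(L_1)|\le\varphi(S)+\xi_Q|Q|^{1/2}$$

for every aligned $S$ and every lower set $L_1$ of $S$. This is an even convex function of the entries in $Q$. By (2.5), $E\xi_Q^2\le CB$.

Let $L$ be a lower set of $\Omega$. Say that a row or column of $Q$ is *cut* if it has cells both in and out of $L$. Suppose $p$ columns and $q$ rows are cut. The numbers of cells of $L$ in the cut rows differ by at most $p$. Hence $L\cap Q$ is the disjoint union of three sets, any of which may be empty. They are the rectangle of full rows, an aligned rectangle at the left of the cut rows, and a lower set of an aligned rectangle with $q$ rows and at most $p+2d$ columns. Since $2dq\le4|Q|/s$ and $\kappa_s\le C\sqrt s$, (3.5) gives

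$$(4.2)\qquad Z(L\cap Q)\le\kappa_s\sqrt{pq}+(3\xi_Q+C)|Q|^{1/2}.$$

We next compare the first term with $\mu$. As $\min(i,j)\to\infty$,

$$\sum_{l\le j}\mu_{il}\ge(1-o(1))\,\kappa\,(\log\min(i,j))^{3/4}\sqrt{j/i}.$$

This is seen by keeping the terms with $l\ge\eta j$ and then letting $\eta\to0$.

Let $(i_0,j_0)$ be the least cell of $Q$. Then $s\le\min(i_0,j_0)$, and each coordinate varies over $Q$ by a factor of at most $1+1/k$. Suppose that $\min(i_0,j_0)$ exceeds a suitable constant depending on $k$. A cut column of $Q$ contains the top cell of the corresponding column of $L$. The sum of $\mu$ over that whole column of $L$ is therefore at least $(1+1/k)^{-1}\kappa_s\sqrt{j_0/i_0}$. Likewise, the row of $L$ belonging to a cut row has sum at least $(1+1/k)^{-1}\kappa_s\sqrt{i_0/j_0}$. Now

$$\sqrt{pq}\le\tfrac12\Big(p\sqrt{j_0/i_0}+q\sqrt{i_0/j_0}\Big),$$

and each row or column of $\Omega$ is cut in at most one block. Thus the terms $\kappa_s\sqrt{pq}$ from these blocks add up to at most $(1+1/k)\mu(L)$. For each remaining block, $\kappa_s\sqrt{pq}\le C_k|Q|^{1/2}$. Summing (4.2),

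$$(4.3)\qquad Z(L)\le(1+1/k)\mu(L)+\sum_{Q\text{ meeting }L}(3\xi_Q+C_k)|Q|^{1/2}.$$

If $Q\subset[2^r,2^{r+1})\times[2^l,2^{l+1})$, let $T_Q$ be the set of cells with $2^{r-1}<i\le2^r$ and $2^{l-1}<j\le2^l$. A lower set which meets $Q$ contains $T_Q$. We have $|Q|\le4|T_Q|$, and $ij\le4|T_Q|$ on $T_Q$. No cell belongs to $T_Q$ for more than $k^2$ blocks $Q$. By (4.3), the table

$$R=2\sum_Q(3\xi_Q+C_k)\,|T_Q|^{-1/2}\,1_{T_Q}$$

satisfies the required inequality, and $E\|R\|^2\le4k^2\sum_QE(3\xi_Q+C_k)^2\le C_kAB^2$.

For a suitable $C$, each of the independent events $\xi_Q\le C\sqrt B$ has probability at least $1/2$. Their intersection serves as $\mathcal A$. ∎

**Lemma 4.3.** $E\|Z^*\|^2\ge(1-o(1))\Delta$.

**Proof.** The symmetry $Z\mapsto-\check Z$ shows that $E\|Z^*\|^2=2E\|Z^*_+\|^2$. We bound the integrand in (2.3) from below.

Fix a small $\eta>0$. For $0<T<A+B$, put $\lambda=\exp(-T/2)$, $g(u)=\min(u,T-u)$ and

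$$I_T=\{u;\ \eta B\le u\le A,\ \ \eta B\le T-u\le(1-\eta)B\}.$$

If this interval is not empty, let $u_0<\cdots<u_n$ be the longest progression in it with step $\eta$ starting at its left end. Set

$$g_r=g(u_r),\qquad x_r=\lfloor\exp u_r\rfloor,\qquad y_r=\big\lfloor\tfrac14\kappa^2g_r^{3/2}\exp(T-u_r)\big\rfloor .$$

Here $\eta B\le g_r\le B$. For large $b$ we have $x_r\le a$ and $y_r\le b$. Uniformly in $T$ and $r$,

$$x_{r+1}/x_r\to\exp\eta,\qquad y_r/y_{r+1}\to\exp\eta,\qquad x_ry_r\sim\kappa^2g_r^{3/2}/(4\lambda^2).$$

The shorter side of $S_r=(x_r,x_{r+1}]\times(y_{r+1},y_r]$ has logarithm asymptotic to $g_r$. Since $2\sinh(\eta/2)\ge\eta$, Theorem 3.1 gives

$$\varphi(S_r)\ge(1-o(1))\,\eta\kappa^2g_r^{3/2}/(2\lambda).$$

Let $L$ consist of $(0,x_0]\times(0,y_0]$, the cells directly below the rectangles $S_r$, and a lower set of largest sum in each $S_r$. This is a lower set of $\Omega$, and

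$$EZ(L)=\sum_{r<n}\varphi(S_r),\qquad |L|\le x_0y_0+\sum_{r<n}(x_{r+1}-x_r)y_r .$$

Using $\exp\eta\le1+\eta+\eta^2$, we find

$$\lambda E\{Z(L)-\lambda|L|\}\ge(1-\eta-o(1))\frac{\kappa^2}4\int_{I_T}g(u)^{3/2}du-CB^{3/2}.$$

If $I_T$ is empty, take $L$ empty.

Substitute this bound in (2.3), noting that $2\,d\lambda=-\lambda\,dT$. The error term contributes $O(AB^{3/2})$. With $v=T-u$, the main term becomes the integral in (4.1) with a set of area at most $3\eta AB$ removed. Hence $E\|Z^*_+\|^2\ge(1-C\eta-o(1))\Delta/2$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** Let $f\in K$. Both $f_+$ and the half turn of $f_-$ are nonnegative combinations of indicators of lower sets. Apply Lemma 4.2 to $Z$ and to $-\check Z$, obtaining remainders $R_1$ and $R_2$. Then

$$(4.4)\qquad (Z,f)\le\big((1+1/k)\mu+R_1,\ f_+\big)+\big((1+1/k)\check\mu+\check R_2,\ f_-\big).$$

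The table $e$ is in $K$ and has average at most $4/\sqrt{ab}$. Harris's inequality therefore gives $(e,\check e)\le16$ and

$$(4.5)\qquad (\check e,f_+)+(e,f_-)\le\frac4{\sqrt{ab}}\sum|f_{ij}|\le4\|f\|.$$

Since $0\le\mu\le CB^{3/4}e$, the first of these bounds and (4.1) show that $\|M\|^2\sim\Delta$. Also, (2.2), (4.4) and (4.5) give

$$\rho(Z-M)\le2\|\mu\|/k+\|R_1\|+\|R_2\|+CB^{3/4}.$$

As $AB^2=o(\Delta)$ and $k$ is arbitrary, we conclude that

$$(4.6)\qquad E\rho(Z-M)^2=o(\Delta).$$

Now $\|Z^*\|\le\|M\|+\rho(Z-M)$. With Lemma 4.3, this proves that $\delta=E\|Z^*\|^2\sim\Delta$. Furthermore, $\|Z^*\|^2=(Z,Z^*)\le(M,Z^*)+\rho(Z-M)\|Z^*\|$, so that

$$\|Z^*-M\|^2\le\|M\|^2-\|Z^*\|^2+2\rho(Z-M)\|Z^*\|.$$

The right side has expectation $o(\Delta)$, which proves (i).

Next apply the Poincaré inequality to $F-2(M,Z)$, whose gradient is $2(Z^*-M)$. We obtain

$$(4.7)\qquad E\{F-\delta-2(M,Z)\}^2=o(\Delta).$$

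Thus $\operatorname{Var}F\sim4\Delta$, and (ii) follows from (2.4).

For (iii), let $F_1$ be conditionally $\chi^2_V$ given $V$, so that $F_1$ has the law of $F$. By (ii), $V/\Delta\to1$ in probability. The conditional characteristic function of $(F_1-V)/\sqrt{2\Delta}$ at $s$ therefore converges in probability to $\exp(-s^2/2)$. Hence

$$E\exp\Big\{is\frac{F_1-\delta}{\sqrt{2\Delta}}\Big\}=\exp(-s^2/2)\,E\exp\Big\{is\frac{V-\delta}{\sqrt{2\Delta}}\Big\}+o(1).$$

By (4.7) the left side tends to $\exp(-s^2)$, and (iii) follows.

For (iv), let $\theta=(1-t^{-2})/2$ as in (2.4). If $\max(\theta,0)<c<1/2$, then

$$\theta\rho^2\le c(\rho-E\rho)^2+\frac{\theta c}{c-\theta}(E\rho)^2 .$$

Since $\rho$ has Lipschitz constant 1, $E\exp\{c(\rho-E\rho)^2\}$ is bounded in terms of $c$ alone, and $(E\rho)^2\sim\Delta$. Letting $c\to1/2$ gives

$$\limsup\Delta^{-1}\log Et^V\le\theta/(1-2\theta)=(t^2-1)/2.$$

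In the other direction, put $s=t^2-1$. Shifting the mean by $sM$ and using Jensen's inequality,

$$\log E\exp(\theta F)\ge\theta\,EF(Z+sM)-\tfrac12s^2\|M\|^2 .$$

Taking $f=t^2Z^*$ in (2.2), and using the subadditivity of $\rho$, we have

$$(2t^2-t^4)\|Z^*\|^2+2st^2(M,Z^*)\le F(Z+sM)\le\big(t^2\|M\|+\rho(Z-M)\big)^2 .$$

By (i) and (4.6), both extremes have expectation asymptotic to $t^4\Delta$. Since $\theta t^4-s^2/2=(t^2-1)/2$, this proves (iv).

We turn to (v). The upper bound follows from (iv) and $tP(V=1)\le Et^V$, on letting $t\to0$. For the lower bound, let $D=\{(i,j);\ i\le a/2,\ j\le b/2\}$, let $\check D$ be its half turn, and put $U=1_D-1_{\check D}$. We claim that

$$(4.8)\qquad \sum|f_{ij}|\le18\,(U,f)\quad\text{for all } f\in K\text{ with sum zero.}$$

Such an $f$ is a nonnegative combination of tables $1_L-|L|/(ab)$, so it is enough to consider these. For them the left side is at most $2\min(|L|,|\Omega\setminus L|)$. If $L$ misses $\check D$, then $(U,f)=|L\cap D|\ge|L|/9$ by Harris's inequality. Otherwise $L\supset D$, and $(U,f)=|\check D\setminus L|\ge|\Omega\setminus L|/9$. This proves (4.8).

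Let $\mathcal B$ be the set of tables $Z$ for which both $Z$ and $-\check Z$ lie in $\mathcal A$. It is symmetric, and by Royen's inequality its probability is at least $\exp(-C_kAB)$. Put $\nu=(1+1/k)\mu+C_k\sqrt B\,e$, with the constant from Lemma 4.2. For $Z\in\mathcal B$ and $f\in K$ with sum zero, (4.4), (4.5) and (4.8) give

$$(Z,f)\le(\nu,f_+)+(\check\nu,f_-)\le(M_1,f),\qquad\text{where}\quad M_1=\nu-\check\nu+C_kB^{3/4}U/\sqrt{ab}.$$

The table $M_1$ is nonrandom, and $\|M_1\|\le(1+1/k+o(1))\sqrt\Delta$. By (2.1), the projection of $Z-M_1$ is constant whenever $Z\in\mathcal B$. Using the symmetry of $\mathcal B$,

$$P(V=1)\ge P(Z+M_1\in\mathcal B)=\exp(-\|M_1\|^2/2)\,E\{1_{\mathcal B}(Z)\cosh(M_1,Z)\}\ge\exp(-\|M_1\|^2/2-C_kAB).$$

Since $AB=o(\Delta)$ and $k$ is arbitrary, (v) follows. ∎

**5. OTHER POINTS.** When the true table is constant and the errors are standard normal, $E\|Z^*\|^2$ is the total squared error risk of the isotonic regression. Theorem 4.1 shows that this risk is asymptotic to $\Delta$, and that all but a vanishing fraction of it is bias.

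The theorem also bears on testing. Suppose $Y=\Theta+Z$ is observed, with $\Theta\in K$, and we wish to test whether $\Theta$ is constant. The likelihood ratio statistic is $\bar\chi^2=F(Y)-ab\bar Y^2$. Under the null hypothesis, (4.7) shows that

$$\frac{\bar\chi^2-\delta}{2\sqrt\Delta}-\frac{(M,Y)}{\|M\|}\to0\quad\text{in mean square.}$$

Thus the null statistic reduces in the limit to a single linear contrast. For the simple order, Wei, Wainwright and Guntuboyina (2019) proved that the likelihood ratio test attains the minimax rate of detection. This is no longer so in the plane.

**Corollary 5.1.** *Fix a significance level in $(0,1)$, and suppose that $r^2/\sqrt{AB}\to\infty$ and $r^2/\sqrt\Delta\to0$. Consider the alternatives $\Theta\in K$ with $\|\Theta-\bar\Theta\|\ge r$. Along some sequence of these, the power of the likelihood ratio test tends to its level. There is a chi-squared test of the same level whose power tends to one uniformly over all of them.*

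For a square table the condition on $r$ reads $\log n\ll r^2\ll(\log n)^{7/4}$.

**Proof.** Let $\Theta$ equal $2r$ at $(1,1)$ and zero elsewhere. The gradient formula for $F$ gives

$$|F(Z+\Theta)-F(Z)|\le4r|Z^*_{11}|+4r^2.$$

The value $Z^*_{11}$ is the average of $Z$ over a lower set, and there are at most $2^n$ lower sets with $n$ cells. Hence $P(|Z^*_{11}|>x)\le\sum_{n\ge1}2^{n+1}\exp(-nx^2/2)$, so that $Z^*_{11}$ is bounded in probability. It follows that $\Theta$ changes $\bar\chi^2$ by $o_P(\sqrt\Delta)$, which proves the first assertion.

For the second, divide each axis by the common refinement of the intervals in Lemma 4.2, with $k=16$, and their mirror images. Averaging a nonnegative nonincreasing sequence $g$ over these intervals changes it in squared norm by at most

$$\sum_l2^lg(2^l)^2/16\le\|g\|^2/8.$$

Treating positive and negative parts separately, the bound is $\|g\|^2/4$ for any nonincreasing sequence. Averaging along rows and averaging along columns are commuting projections. Together they therefore remove at most half of $\|\Theta-\bar\Theta\|^2$.

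The usual chi-squared statistic for equality of the pooled cell means thus has $O(AB)$ degrees of freedom and noncentrality at least $r^2/2$. Chebyshev's inequality completes the proof. ∎

Bounded unequal weights do not change the order of $EV$. Suppose that $1\le w_{ij}\le\omega$ and that the entries are independent centered normal variables with variances $1/w_{ij}$. Then (2.3) and (2.4) hold with weighted sums, and the integrand in (2.3) becomes

$$\max_L\sum_L\big(\sqrt{w_{ij}}\,Z_{ij}-\lambda w_{ij}\big).$$

Adding independent centered noise cannot lower an expected maximum. The expectation of this integrand therefore lies between $E\max_L\{Z(L)-\omega\lambda|L|\}$ and $E\max_L\{\sqrt\omega\,Z(L)-\lambda|L|\}$. Integrating, and treating the negative part in the same way, we find that the expected number of level sets is between $\delta/\omega$ and $\omega\delta$.

We have not found the numerical value of $\kappa$ or a rate of convergence. In particular, the normal approximations above are centered at $EV$, and we do not claim that $\Delta$ may replace it there. For a given table size, $EV$ can be estimated by applying the algorithm of Dykstra and Robertson to simulated normal tables.
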